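\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{problem}{\bf Problem}
\numberwithin{equation}{section}

\newcommand{\struc}[1]{\langle #1 \rangle}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\me}{\mathbf{m}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}

\title[A Freiman--Ruzsa type theorem over median algebras]{A polynomial Freiman--Ruzsa type theorem over products of median algebras of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\alg A$ be a finite product of median algebras with at most $q$ elements each, and let $\alg B$ be any median algebra. We show that a mapping from $\alg A$ to $\alg B$ that preserves the median of a proportion $\delta$ of all triples agrees with some median-homomorphism, at the median of a uniformly random triple, with probability at least $\delta^C$. This holds however small $\delta$ is, with $C$ polynomial in $q$ and independent of $\alg B$ and of the number of factors. In the same setting we derive quantitative Arrow type theorems for mappings into trees and for symmetric mappings into arbitrary median algebras.
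\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Trees, distributive lattices and the majority rule have a common abstraction in median algebras (see, e.g., \cite{BH,Sholander}). These are the structures $\alg A=\struc{A,\me}$ in which $\me$ is a symmetric ternary operation satisfying
\[
\me(x,x,y)=x\quad\text{and}\quad \me(\me(x,y,z),t,u)=\me(x,\me(y,t,u),\me(z,t,u)).
\]
The basic example is $\alg 2$, the set $\{0,1\}$ with the majority operation. Every median algebra embeds in a power of $\alg 2$, so its elements may be read as the feasible answers to a list of yes/no issues.

A mapping $f\colon A_1\times\cdots\times A_n\to B$ is then a rule for aggregating the opinions of $n$ individuals. It is a \emph{median-homomorphism} if
\begin{equation}\label{eq:hom}
f(\me(x,y,z))=\me(f(x),f(y),f(z))
\end{equation}
for all profiles $x,y,z$. Extending results of \cite{CMT} on chains, Couceiro, Foldes and Meletiou proved the following counterpart of Arrow's theorem \cite{Arrow}. Here $\alg B$ is a \emph{tree} if, for the order given by $a\leq_p b\iff\me(p,a,b)=a$ with $p\in B$ fixed, any two elements with a common upper bound are comparable.

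\begin{thm}[{\cite[Proposition 4.5 and Section 5]{CFM}}]\label{thm:CFM}
If $\alg B$ is a tree, then every median-homomorphism $\alg A_1\times\cdots\times\alg A_n\to\alg B$ depends on at most one argument. Otherwise, some median-homomorphism $\alg 2\times\alg 2\to\alg B$ depends on both arguments.
\end{thm}

Since $\alg 2$ is a tree, a median-homomorphism into any $\alg B$ leaves each issue to at most one individual. It is natural to ask whether better rules exist when \eqref{eq:hom} is required for only some of the triples. For Arrow's theorem this kind of question was studied by Kalai \cite{Kalai} and Mossel \cite{Mossel}, and it led to the theory of approximate polymorphisms \cite{AF,CFMMS,FLMM}. For the median, Chase, Filmus, Minzer, Mossel and Saurabh proved the following.

\begin{thm}[{\cite[Lemma D.1]{CFMMS}}]\label{thm:CFMMS}
If $f\colon\{0,1\}^n\to\{0,1\}$ satisfies \eqref{eq:hom} for a proportion $1-\varepsilon$ of all triples, then $f$ differs from a median-homomorphism on a proportion $O(\varepsilon)$ of its arguments.
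\end{thm}

The stability theorems of \cite{AF,CFMMS,FLMM} concern a fixed finite set of outcomes and probabilities close to $1$. Applied to each issue of a mapping into $\{0,1\}^N$, Theorem~\ref{thm:CFMMS} loses a factor $N$, and it says nothing when only a small proportion of the medians is preserved. For addition in place of the median, both difficulties are overcome by the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao.

\begin{thm}[{\cite[Corollary 1.5]{GGMT}}]\label{thm:PFR}
There are absolute constants $c_0,C_0>0$ with the following property. If $f\colon\F^n\to\F^N$ satisfies $f(x+y)=f(x)+f(y)$ for a proportion at least $\delta$ of all pairs, then $f$ agrees with a linear mapping on a proportion at least $c_0\delta^{C_0}$ of $\F^n$.
\end{thm}

Our purpose is to prove the corresponding theorem for medians. Let $\alg A=\alg A_1\times\cdots\times\alg A_n$ be a product of finite median algebras and let $0<\gamma\leq1/2$. A random triple $(x,y,z)\in A^3$ is \emph{$\gamma$-admissible} if the $n$ triples $(x_i,y_i,z_i)$ are independent and the $i$-th one takes every value in $A_i^3$ with probability at least $\gamma$. For instance, if $q\geq2$ and $|A_i|\leq q$ for all $i$, then a uniformly random triple is $q^{-3}$-admissible. Put $w=\me(x,y,z)$. For $f\colon A\to B$ we define
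\begin{align*}
\delta(f)&=\max_{f_1,f_2,f_3}\Pr\big[f(w)=\me(f_1(x),f_2(y),f_3(z))\big],\\
\alpha(f)&=\max_g\ \Pr\big[f(w)=g(w)\big],
\end{align*}
where $f_1,f_2,f_3$ range over all mappings $A\to B$ and $g$ ranges over the median-homomorphisms $\alg A\to\alg B$. In particular, $\delta(f)$ is at least the probability of \eqref{eq:hom}.

\begin{thm}\label{thm:main}
There is an absolute constant $c\geq1$ such that the following holds with $C=\gamma^{-c}$. For every product $\alg A$ as above with a $\gamma$-admissible random triple, every median algebra $\alg B$ and every mapping $f\colon A\to B$,
\[
\delta(f)^C\leq\alpha(f)\leq\delta(f).
\]
\end{thm}

For uniform triples in $\alg 2^n$ the median $w$ is itself uniform. Hence \emph{a mapping $\{0,1\}^n\to\{0,1\}^N$ that commutes with majority on a proportion $\delta$ of all triples agrees, on at least $\delta^C2^n$ points, with a mapping whose coordinates are constants, variables or negated variables}, where $C$ is absolute. For $\delta(f)=1-\varepsilon$, Theorem~\ref{thm:main} gives $\alpha(f)\geq1-C\varepsilon$, which extends Theorem~\ref{thm:CFMMS} to all codomains with one constant. Its main content is the case of small $\delta(f)$, where we know of no earlier lower bound on $\alpha(f)$ that is independent of $n$ and $\alg B$.

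Medians cannot be cancelled, so the proof first has to produce an additive structure. We do this with a random configuration of triples whose medians form a cube on which $f$ is a homomorphism. Theorem~\ref{thm:PFR} then describes $f$ on parts of many subcubes, and these descriptions have to be glued. The scheme of testing linearity on subcubes and gluing the results comes from direct sum testing \cite{DDGKS,DG}. Gluing from a small probability of agreement by means of small-set expansion was developed by Bhangale, Khot and Minzer \cite{BKM}; see also \cite{BKLM} for direct sum testing of scalar-valued functions in that regime. Our local descriptions are vector-valued and agree only up to errors of small rank, so we prove the gluing result that we need.

We proceed as follows. Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:glue} proves the gluing result. In Section~\ref{sec:sums} we show that $f$ agrees on a large set with a sum of unary mappings. In Section~\ref{sec:hom} we turn this sum into a median-homomorphism, prove Theorem~\ref{thm:main}, and show by examples that $C$ must grow polynomially with $1/\gamma$ and that agreement at $w$ cannot be replaced by agreement at $x$. Section~\ref{sec:final} gives the consequences for aggregation.

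\section{Preliminary results}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $a_I$ for the restriction of a tuple $a$ to $I\subseteq[n]$. Vector spaces are finite-dimensional over $\F$, the linear span is denoted by $\struc{\cdot}$, and the rank of an affine mapping is that of its linear part. We use two classical facts. For the first see \cite{BH} or \cite[Theorem 2.4]{Teheux}; the second is a case of the Baker--Pixley theorem \cite{BP}.

\begin{prop}\label{prop:classical}
\begin{itemize}
\item[$(i)$] Every finitely generated median algebra embeds in $\alg 2^N$ for some finite $N$.
\item[$(ii)$] A subalgebra $D$ of a product $\alg A_1\times\cdots\times\alg A_n$ of median algebras contains every tuple $a$ such that $a_I\in\{b_I\colon b\in D\}$ whenever $1\leq|I|\leq2$.
\end{itemize}
\end{prop}

Throughout, $K\geq1$ and $0<\beta\leq1/2$. In Sections~\ref{sec:prelim} and~\ref{sec:glue}, $O(K)$ denotes a quantity bounded by $K$ times an absolute power of $1/\beta$. In later sections $\gamma$ takes the place of $\beta$. An event is \emph{large} if its probability is at least $2^{-O(K)}$. The results of Sections~\ref{sec:prelim} and~\ref{sec:glue} will be applied in a bounded number of successive steps, with $O(K)$ in place of $K$ and with $\beta$ at least a fixed power of $\gamma$, so these conventions are compatible.

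A random vector $\xi=(\xi_1,\ldots,\xi_n)$ is \emph{$\beta$-regular} if its components are independent and each possible value of each component has probability at least $\beta$. A pair $(\xi,\zeta)$ is $\beta$-regular if the vector of pairs $(\xi_i,\zeta_i)$ is, and similarly for triples. In this case $\xi$ remains $\beta$-regular after conditioning on $\zeta$. We call $\xi'$ a \emph{copy of $\xi$ over $\zeta$} if, conditionally on $\zeta$, the variables $\xi$ and $\xi'$ are independent and have the same law. If $(\xi,\zeta)$ is $\beta$-regular, then $(\xi,\zeta,\xi')$ is $\beta^2$-regular.

\begin{lemma}\label{lem:avg}
Let $\mathcal E$ be an event of probability $p$.
\begin{itemize}
\item[$(i)$] For any random variable $\zeta$, the probability that $\mathcal E$ holds and $\Pr[\mathcal E\mid\zeta]<\tau$ is at most $\tau$. In particular, $\Pr[\mathcal E\mid\zeta]\geq p/2$ with probability at least $p/2$.
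\item[$(ii)$] If $\mathcal E$ is a condition on $(\xi,\zeta)$ and $\xi'$ is a copy of $\xi$ over $\zeta$, then $(\xi,\zeta)$ and $(\xi',\zeta)$ both satisfy it with probability at least $p^2$.
\item[$(iii)$] If $\mathcal E$ is a condition on three independent variables, and we take $r$ independent samples of each, then all $r^3$ resulting triples satisfy it with probability at least $p^{r^3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ follows by conditioning on $\zeta$, and $(ii)$ by Jensen's inequality. For $(iii)$, apply Jensen's inequality once for each variable.
\end{proof}

The next observation goes back to Odlyzko \cite{Odlyzko}.

\begin{lemma}\label{lem:odl}
Let $\xi\in\F^n$ be $\beta$-regular with no constant component, and let $L$ be an affine mapping of rank $d$. Then $\Pr[L(\xi)=0]\leq(1-\beta)^d$.
\end{lemma}

\begin{proof}
Choose $d$ variables whose columns in the matrix of $L$ are independent. When $L(\xi)=0$, their values are determined by the other variables.
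\end{proof}

The following covering lemma is proved by Marton's coupling method \cite{Marton}. Note that $r$ does not depend on $\tau$.

\begin{lemma}\label{lem:cover}
Let $\xi$ be $\beta$-regular, let $\Omega_i$ be the set of possible values of $\xi_i$, and let $r=\lceil2/\beta\rceil$. If $\Pr[\xi\in S]\geq\tau>0$, then there are $a^1,\ldots,a^r\in S$ such that $\{a^1_i,\ldots,a^r_i\}=\Omega_i$ for all but at most $2r\beta^{-2}\ln(1/\tau)$ indices $i$.
\end{lemma}

\begin{proof}
Let $\rho$ be the law of $\xi$ conditioned on $S$, and let $\rho_i(\cdot\mid a_{<i})$ be the law under $\rho$ of the $i$-th component given the earlier ones. Call $i$ \emph{poor} for $a$ if $\rho_i(s\mid a_{<i})<1/r$ for some $s\in\Omega_i$. In that case, by Pinsker's inequality, the relative entropy of $\rho_i(\cdot\mid a_{<i})$ with respect to the law of $\xi_i$ is at least $\beta^2/2$. By the chain rule, the expected sum of these relative entropies is at most $\ln(1/\tau)$. So a sample from $\rho$ has on average at most $2\beta^{-2}\ln(1/\tau)$ poor indices.

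We construct $a^1,\ldots,a^r$ together, one index at a time. If $i$ is poor for one of them, draw the $a^t_i$ independently from the laws $\rho_i(\cdot\mid a^t_{<i})$. Otherwise, identify $\Omega_i$ with a subset of $\mathbb Z/r\mathbb Z$ and choose $j\in\mathbb Z/r\mathbb Z$ uniformly. If $j+t\in\Omega_i$, put $a^t_i=j+t$. If not, draw $a^t_i=s$ with probability proportional to $\rho_i(s\mid a^t_{<i})-1/r$. Each $a^t$ has law $\rho$, and all of $\Omega_i$ occurs unless $i$ is poor for some $a^t$. Taking expectations gives the result.
\end{proof}

A \emph{$\beta$-walk} on $\Omega=\Omega_1\times\cdots\times\Omega_n$ is a $\beta$-regular pair $(\xi,\zeta)$ with the same law as $(\zeta,\xi)$ and the following property: for each $i$, the possible values of $(\xi_i,\zeta_i)$ form a graph on $\Omega_i$ with a loop at every vertex and diameter at most $4$. The walk is \emph{full} if all these graphs are complete. Its \emph{square} is the $\beta^2$-walk $(\xi,\xi')$, where $\xi'$ is a copy of $\xi$ over $\zeta$. Squaring twice gives a full walk.

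Part $(i)$ of the next lemma is a standard form of small-set expansion.

\begin{lemma}\label{lem:sse}
Let $(\xi,\zeta)$ be a $\beta$-walk on $\Omega$, and let $\phi$ be a mapping defined on $S\subseteq\Omega$.
\begin{itemize}
\item[$(i)$] If $\xi,\zeta\in S$ and $\phi(\xi)=\phi(\zeta)$ with probability $p>0$, then $\xi$ lies in some fixed fibre of $\phi$ with probability at least $p^{12/\beta^8}$.
\item[$(ii)$] Suppose that the values of $\phi$ are linear mappings $U\to V$, and that $\xi,\zeta\in S$ and $\rk(\phi(\xi)-\phi(\zeta))\leq K$ with probability at least $2^{-K}$. Then for some linear $\ell\colon U\to V$ the event that $\xi\in S$ and $\rk(\phi(\xi)-\ell)=O(K)$ is large.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$: Let $\mu$ be the law of $\xi$. By Lemma~\ref{lem:avg}$(ii)$, squaring the walk replaces $p$ by at least $p^2$. It therefore suffices to find a fibre of measure at least $p^{3/\beta^2}$ for a full $\beta$-walk.

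For $\psi\in L^2(\mu)$ let $\psi=\sum_{J\subseteq[n]}\psi^{=J}$ be the orthogonal (Efron--Stein) decomposition. The General Hypercontractivity Theorem \cite[Chapter 10]{OD} states that
\[
\sum_J\rho^{2|J|}\|\psi^{=J}\|_2^2\leq\|\psi\|_{s/(s-1)}^2
\quad\text{if }s>2\text{ and }0\leq\rho\leq(s-1)^{-1/2}\beta^{1/2-1/s}.
\]
We may take $s=2+\beta^2$ and $\rho^2=1-\beta$, because $\beta^2+\frac12\beta^2\ln(1/\beta)\leq\beta$. The law of $(\xi_i,\zeta_i)$ dominates $\beta\,\mu_i\otimes\mu_i$, so its Markov operator has norm at most $1-\beta$ on functions of mean zero. Hence, for the indicator $\psi$ of a fibre $F$,
\[
\Pr[\xi,\zeta\in F]\leq\sum_J(1-\beta)^{|J|}\|\psi^{=J}\|_2^2\leq\mu(F)^{1+\beta^2/3}.
\]
Summing over the fibres gives $p\leq\max_F\mu(F)^{\beta^2/3}$.

$(ii)$: For $u\in U$, let $p_u$ be the probability that $\xi,\zeta\in S$ and $\phi(\xi)u=\phi(\zeta)u$. A linear mapping of rank $d$ vanishes on a proportion $2^{-d}$ of $U$, so $\E_up_u\geq2^{-2K}$. Let $\xi''$ have law $\mu$ and be independent of $\xi$. By $(i)$ and Jensen's inequality,
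\[
\E\big[1_S(\xi)1_S(\xi'')2^{-\rk(\phi(\xi)-\phi(\xi''))}\big]\geq\E_u\,p_u^{24/\beta^8}\geq\eta:=2^{-48K/\beta^8}.
\]
Fix $\xi''\in S$ so that the expectation over $\xi$ is at least $\eta$, and put $\ell=\phi(\xi'')$. With probability at least $\eta/2$ we have $\xi\in S$ and $\rk(\phi(\xi)-\ell)\leq\log_2(2/\eta)$.
\end{proof}

Finally, we need the usual variant of Theorem~\ref{thm:PFR} for partial mappings. A \emph{parallelogram} in an affine subspace $Q$ of a vector space is a quadruple of points of $Q$ with sum zero.

\begin{lemma}\label{lem:PFR}
Let $S\subseteq Q$ and let $\phi$ map $S$ into a vector space $V$. Suppose that a proportion at least $2^{-K}$ of the parallelograms of $Q$ lie in $S$ and are mapped by $\phi$ to parallelograms. Then some affine mapping $Q\to V$ agrees with $\phi$ on at least $2^{-O(K)}|Q|$ points of $S$.
\end{lemma}

\begin{proof}
Fix the fourth vertex so that the proportion does not decrease. After translations we may assume that $Q=\F^d$, that this vertex is $0\in S$, and that $\phi(0)=0$. Extend $\phi$ to a mapping $Q\to V\oplus\F^{Q\setminus S}$ by sending the points outside $S$ to the corresponding basis vectors. By Theorem~\ref{thm:PFR}, some linear $L$ agrees with $\phi$ on at least $\eta2^d$ points, where $\eta=2^{-O(K)}$. At most $d$ of them lie outside $S$, since $\rk L\leq d$. If $d\leq\eta2^{d-1}$, we compose $L$ with the projection onto $V$. Otherwise $\eta2^{d-1}<d\leq2^{d/2+1}$, so $2^{-d}>\eta^2/16$ and the zero mapping suffices.
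\end{proof}

\section{Gluing up to small rank}\label{sec:glue}

Let $S\subseteq\Omega=\Omega_1\times\cdots\times\Omega_n$, let $V$ be a vector space, and suppose that vectors $L^a_1,\ldots,L^a_n\in V$ are given for each $a\in S$. We look for a condition under which $L^a_i$ essentially depends only on $i$ and $a_i$. For $a,b\in S$ and a family $\ell$ of mappings $\ell_i\colon\Omega_i\to V$, put
\[
d(a,b)=\dim\struc{L^a_i-L^b_i\colon a_i=b_i},\qquad
e(a,\ell)=\dim\struc{L^a_i-\ell_i(a_i)\colon i\in[n]}.
\]
These quantities are set to $\infty$ if one of the tuples involved lies outside $S$.

\begin{prop}\label{prop:glue}
Let $(\xi,\zeta)$ be a $\beta$-walk on $\Omega$ with $\Pr[d(\xi,\zeta)\leq K]\geq2^{-K}$. Then there is a family $\ell$ for which the event $e(\xi,\ell)=O(K)$ is large.
\end{prop}

\begin{proof}
Let $\xi'$ be a copy of $\xi$ over $\zeta$. We begin with a substitute for the triangle inequality.

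\begin{claim}\label{claim:trans}
For $0<\tau\leq1/2$ there is $R=O(K+\ln(1/\tau))$ such that
\[
\Pr\big[d(\xi,\zeta)\leq K,\ d(\xi',\zeta)\leq K,\ d(\xi,\xi')>R\big]\leq\tau.
\]
\end{claim}

\begin{proof}
Let $\mathcal E$ be the event given by the first two conditions. By Lemma~\ref{lem:avg}$(i)$, it suffices to bound $d(a,b)$ when $\Pr[\mathcal E\mid\xi=a,\xi'=b]\geq\tau$. Under this conditioning $\zeta$ is $\beta^2$-regular. Because of the loops, $a_i$ is a possible value of $\zeta_i$ whenever $a_i=b_i$. Lemma~\ref{lem:cover} gives $O(1)$ tuples $c^t$ with $d(a,c^t),d(b,c^t)\leq K$ such that, for all but $O(\ln(1/\tau))$ of the indices with $a_i=b_i$, some $c^t_i$ equals $a_i$. For these indices we write
\[
L^a_i-L^b_i=(L^a_i-L^{c^t}_i)-(L^b_i-L^{c^t}_i).
\]
Each $t$ contributes at most $2K$ to $d(a,b)$, and each exceptional index at most $1$.
\end{proof}

By Lemma~\ref{lem:avg}$(ii)$ and Claim~\ref{claim:trans} with $\tau=2^{-2K-1}$, the square of the walk satisfies the hypothesis of the proposition with $O(K)$ in place of $K$. Squaring twice and renaming $K$ and $\beta$, we may thus assume that the walk is full. Put $\eta=2^{-K}$, and let $\mu_c$ be the law of $\xi$ given $\zeta=c$. The next step is a dependent random choice argument, as in \cite{Gowers}.

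\begin{claim}\label{claim:local}
There are a set $Z\subseteq\Omega$ with $\Pr[\zeta\in Z]\geq\eta/4$, a number $R'=O(K)$ and families $\ell^c$ for $c\in Z$, such that $\mu_c\{a\colon e(a,\ell^c)\leq R'\}\geq\eta/4$ for all $c\in Z$.
\end{claim}

\begin{proof}
Let $r=\lceil2/\beta\rceil$ and $\tau=\eta^3/(64r)$, and take $R=O(K)$ from Claim~\ref{claim:trans}. Put $N_c=\{a\colon d(a,c)\leq K\}$. Let $Z$ consist of those $c$ for which
\[
\mu_c(N_c)\geq\eta/2\quad\text{and}\quad(\mu_c\otimes\mu_c)\{(a,b)\in N_c^2\colon d(a,b)>R\}\leq4\tau/\eta.
\]
The first condition holds with probability at least $\eta/2$. By Markov's inequality the second fails with probability at most $\eta/4$. Hence $\Pr[\zeta\in Z]\geq\eta/4$.

Fix $c\in Z$. Call $b\in N_c$ \emph{central} if $\mu_c\{a\in N_c\colon d(a,b)>R\}\leq\eta/(4r)$. The other elements of $N_c$ have measure at most $16r\tau/\eta^2=\eta/4$, so the central ones have measure at least $\eta/4$. As the walk is full, Lemma~\ref{lem:cover} gives central $b^1,\ldots,b^r$ with $\{b^1_i,\ldots,b^r_i\}=\Omega_i$ for all but $O(K)$ indices. Define $\ell^c_i(s)=L^{b^t}_i$ for the least $t$ with $b^t_i=s$, and $\ell^c_i(s)=0$ if there is none. The tuples $a\in N_c$ with $d(a,b^t)\leq R$ for all $t$ have measure at least $\eta/4$, and they satisfy $e(a,\ell^c)\leq rR+O(K)$.
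\end{proof}

It remains to remove the dependence on $c$. Let $\zeta'$ be a copy of $\zeta$ over $\xi$. By Claim~\ref{claim:local} and Lemma~\ref{lem:avg}$(ii)$, the event
\[
\zeta,\zeta'\in Z,\qquad e(\xi,\ell^\zeta)\leq R',\qquad e(\xi,\ell^{\zeta'})\leq R'
\]
is large. Hence there is a large set of values $(c,c')$ of $(\zeta,\zeta')$ conditionally on which this event is large. Fix such a pair. Conditionally on it, $\xi$ is $\beta^2$-regular and all values in $\Omega$ are possible. Lemma~\ref{lem:cover} gives $O(1)$ tuples $a^t$ with $e(a^t,\ell^c),e(a^t,\ell^{c'})\leq R'$ that cover $\Omega_i$ for all but $O(K)$ indices. Since $|\Omega_i|\leq1/\beta$, it follows that
\[
\dim\struc{\ell^c_i(s)-\ell^{c'}_i(s)\colon i\in[n],\ s\in\Omega_i}=O(K).
\]
Regard a family as a linear mapping into $V$ from the space with one basis vector for each pair $(i,s)$. The last display then says that $\rk(\ell^c-\ell^{c'})=O(K)$. Lemma~\ref{lem:sse}$(ii)$, applied to the walk $(\zeta,\zeta')$, yields a family $\ell$ such that $\rk(\ell^c-\ell)=O(K)$ for a large set of $c\in Z$. As $e(a,\ell)\leq e(a,\ell^c)+\rk(\ell^c-\ell)$, the proposition follows from Claim~\ref{claim:local}.
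\end{proof}

\section{Consistent mappings as direct sums}\label{sec:sums}

We now fix $\alg A$, a $\gamma$-admissible triple $(x,y,z)$ and mappings $f,f_1,f_2,f_3\colon A\to B$. Let $\nu=\nu_1\otimes\cdots\otimes\nu_n$ be the law of $w=\me(x,y,z)$. Then $\nu_i(s)\geq\gamma$ for all $s\in A_i$, and so $|A_i|\leq1/\gamma$. Subsets of $A$ are always measured by $\nu$.

We may replace $\alg B$ by the subalgebra generated by the values of the four mappings. By Proposition~\ref{prop:classical}$(i)$ we may then assume that $\alg B$ is a subalgebra of $\alg 2^N$, whose universe we identify with $V=\F^N$. A triple $(a,b,c)\in A^3$ is \emph{consistent} if
\[
f(\me(a,b,c))=\me(f_1(a),f_2(b),f_3(c)).
\]
For $W\subseteq A$, let $G(W)$ be the set of consistent triples whose median lies in $W$, and let $\delta_W=\Pr[(x,y,z)\in G(W)]$.

We first construct the random cube mentioned in Section~\ref{sec:intro}. Let $x'$ be a copy of $x$ over $(y,z)$, let $y'$ be a copy of $y$ over $(x,z)$, and let $z'$ be a copy of $z$ over $(x,y)$, these three being independent given $(x,y,z)$. The sextuples $(x_i,y_i,z_i,x'_i,y'_i,z'_i)$ are independent, and each takes every value in $A_i^6$ with probability at least $\gamma^4$.

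Fix $o_i\in A_i$ for each $i$, and put $\kappa=\gamma^5/3$. Since $3\kappa|A_i|\leq\gamma^4$, the $i$-th sextuple can be sampled as follows. For each $t\in A_i\setminus\{o_i\}$, the index $i$ receives each of the \emph{types} $(1,t)$, $(2,t)$, $(3,t)$ with probability $\kappa$, and the sextuple is then
\begin{equation}\label{eq:types}
\begin{array}{ll}
(*,o_i,t,o_i,o_i,o_i)&\text{for type }(1,t),\\
(t,*,o_i,o_i,o_i,o_i)&\text{for type }(2,t),\\
(o_i,t,*,o_i,o_i,o_i)&\text{for type }(3,t),
\end{array}
\end{equation}
where $*$ is uniform in $\{o_i,t\}$. With the remaining probability $i$ is \emph{frozen}, and the sextuple is drawn from what remains of its law. In each line of \eqref{eq:types} the median of the first three entries is $*$.

Condition on the types and on the sextuples of the frozen indices. Then $x',y',z'$ are fixed, and $x,y,z$ are independent. Take two independent samples $x^0,x^1$ of $x$, and likewise of $y$ and $z$, and put
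\[
w^{jkl}=\me(x^j,y^k,z^l),\qquad j,k,l\in\{0,1\}.
\]

\begin{lemma}\label{lem:cube}
Let $W\subseteq A$. With probability at least $(\delta_W/4)^{32}$, all eight points $w^{jkl}$ lie in $W$ and, for every $h\in[N]$, the bit $f(w^{jkl})_h$ depends on at most one of $j,k,l$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $(x,y,z)$, $(x',y,z)$, $(x,y',z)$ and $(x,y,z')$ all lie in $G(W)$. By Lemma~\ref{lem:avg}$(i)$, with probability at least $\delta_W/4$ the triple $(x,y,z)$ lies in $G(W)$ and the conditional probability of $G(W)$ given any two of $x,y,z$ is at least $\delta_W/4$. Thus $\Pr[\mathcal E]\geq(\delta_W/4)^4$. By Lemma~\ref{lem:avg}$(iii)$ and Jensen's inequality, all eight sextuples $(x^j,y^k,z^l,x',y',z')$ satisfy $\mathcal E$ with probability at least $(\delta_W/4)^{32}$.

Suppose that they do, so that all $w^{jkl}$ lie in $W$. Fix $h$, and write $X_j=f_1(x^j)_h$, $Y_k=f_2(y^k)_h$, $Z_l=f_3(z^l)_h$ and $Z'=f_3(z')_h$. The tuples $x^0$ and $x^1$ differ only at indices of a type $(1,t)$, where $y^k_i=z'_i=o_i$. Hence $\me(x^0,y^k,z')=\me(x^1,y^k,z')$, and consistency gives
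\[
\me(X_0,Y_k,Z')=\me(X_1,Y_k,Z')\qquad(k=0,1).
\]
If $X_0\neq X_1$, this forces $Y_0=Z'=Y_1$. In the same way, using $x'$ we see that $Y_0\neq Y_1$ forces $Z_0=Z_1$, and using $y'$ we see that $Z_0\neq Z_1$ forces $X_0=X_1$. So at most one of the three pairs is nonconstant. The lemma follows, since $f(w^{jkl})_h=\me(X_j,Y_k,Z_l)$.
\end{proof}

Let $U$ be the vector space with a basis vector $e_{i,t}$ for each $i\in[n]$ and $t\in A_i\setminus\{o_i\}$. We say that $e_{i,t}$ \emph{belongs to} the index $i$. We regard $A$ as a subset of $U$ by identifying $a$ with $\sum_{i\colon a_i\neq o_i}e_{i,a_i}$. The restrictions to $A$ of the affine mappings $U\to V$ are exactly the \emph{direct sums}, that is, the sums of mappings that depend on one argument each.

\begin{prop}\label{prop:sum}
If $\delta_W\geq2^{-K}$, then $f$ agrees with an affine mapping $U\to V$ on a large subset of $W$.
\end{prop}

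\begin{proof}
Define a random set $Q=Q_1\times\cdots\times Q_n\subseteq A$ with independent factors by
\begin{gather*}
\Pr[Q_i=\{o_i,t\}]=2\kappa,\qquad\Pr[Q_i=\{t\}]=\nu_i(t)-\kappa\qquad(t\neq o_i),\\
\Pr[Q_i=\{o_i\}]=\nu_i(o_i)-(|A_i|-1)\kappa.
\end{gather*}
All these probabilities are at least $2\kappa$. The set $Q$ is an affine subspace of $U$. A uniform point $\omega$ of $Q$ has law $\nu$, and $(Q,\omega)$ is $\kappa$-regular.

\begin{claim}\label{claim:par}
A uniformly random parallelogram of the random set $Q$ has the same law as $(w^{000},w^{011},w^{101},w^{110})$.
\end{claim}

\begin{proof}
In both quadruples the $n$ indices are independent. In both, the nonconstant values at the index $i$ are the six arrangements of $(o_i,o_i,t,t)$ for each $t\neq o_i$, and each has probability $\kappa/4$. Indeed, $\{o_i,t\}$ has eight parallelograms, while each type in \eqref{eq:types} gives two of the six arrangements. The probabilities of the constant values are then determined, since the first entry has law $\nu_i$.
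\end{proof}

A bit that depends on at most one of $j,k,l$ has sum zero over $000,011,101,110$. So by Lemma~\ref{lem:cube} and Claim~\ref{claim:par}, the event that the random parallelogram lies in $W$ and is mapped by $f$ to a parallelogram is large. By Lemmas~\ref{lem:avg}$(i)$ and~\ref{lem:PFR}, there is a large set $S$ of values of $Q$, and for each $Q\in S$ an affine mapping $L_Q\colon Q\to V$, such that
\[
W_Q=\{a\in Q\cap W\colon f(a)=L_Q(a)\}
\]
has at least $2^{-O(K)}|Q|$ elements. Let $L^Q_i$ be the image of $e_{i,t}$ under the linear part of $L_Q$ if $Q_i=\{o_i,t\}$, and let $L^Q_i=0$ if $Q_i$ is a singleton. We are now in the setting of Section~\ref{sec:glue}.

Let $Q'$ be a copy of $Q$ over $\omega$. The possible pairs $(Q_i,Q'_i)$ are the intersecting ones, and their graph has diameter at most $3$. Thus $(Q,Q')$ is a $\kappa^2$-walk. By Lemma~\ref{lem:avg}$(ii)$, the event that $Q,Q'\in S$ and $\omega\in W_Q\cap W_{Q'}$ is large. Given $Q,Q'\in S$, the point $\omega$ is $\kappa^2$-regular and its possible values form $Q\cap Q'$. The restriction of $L_Q-L_{Q'}$ to this set has rank $d(Q,Q')$, so Lemma~\ref{lem:odl} gives
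\[
\Pr[\omega\in W_Q\cap W_{Q'}\mid Q,Q']\leq(1-\kappa^2)^{d(Q,Q')}.
\]
By Lemma~\ref{lem:avg}$(i)$, the event $d(Q,Q')=O(K)$ is therefore large.

Let $\ell$ be the family given by Proposition~\ref{prop:glue}, and define a linear mapping $\Lambda\colon U\to V$ by $\Lambda(e_{i,t})=\ell_i(\{o_i,t\})$. For a large set of $Q\in S$, the mapping $L_Q-\Lambda$ has rank $O(K)$ on $Q$, so it takes at most $2^{O(K)}$ values. For each such $Q$, the mapping $f-\Lambda$ is constant on at least $2^{-O(K)}|Q|$ points of $W_Q$. Hence, if $\omega'$ is a copy of $\omega$ over $Q$, the event
\[
\omega,\omega'\in W\quad\text{and}\quad(f-\Lambda)(\omega)=(f-\Lambda)(\omega')
\]
is large. The pair $(\omega,\omega')$ is a $\kappa^2$-walk, whose graphs are stars with loops. By Lemma~\ref{lem:sse}$(i)$, $f-\Lambda$ is constant on a large subset of $W$.
\end{proof}

\section{Median-homomorphisms over large sets}\label{sec:hom}

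We keep the notation of Section~\ref{sec:sums}. Three lemmas lead from a direct sum to a median-homomorphism. We make each coordinate unary, then make each coordinate preserve medians, and finally bring all values back into $B$.

\begin{lemma}\label{lem:unary}
Suppose that $\delta_W\geq2^{-K}$ and that $f$ agrees on $W$ with an affine mapping $U\to V$. Then there are a large $W'\subseteq W$, indices $i(h)\in[n]$ and mappings $\phi_h\colon A_{i(h)}\to\{0,1\}$ such that
\begin{equation}\label{eq:unary}
f(a)_h=\phi_h(a_{i(h)})\quad\text{for all }h\in[N]
\end{equation}
whenever $a\in W'$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of linear forms on $U$ that are coordinates of the linear part of the affine mapping. Let $M\geq0$ be maximal such that there are $\lambda_1,\ldots,\lambda_M\in\mathcal L$ and basis vectors $p_1,\ldots,p_M,q_1,\ldots,q_M$, belonging to $2M$ distinct indices, for which both matrices $(\lambda_j(p_k))$ and $(\lambda_j(q_k))$ are invertible.

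\begin{claim}\label{claim:M}
We have $M=O(K)$.
\end{claim}

\begin{proof}
Put $u=w^{000}+w^{100}$ and $v=w^{000}+w^{010}$. By Lemma~\ref{lem:cube}, the event
\begin{equation}\label{eq:disjoint}
\lambda(u)\lambda(v)=0\quad\text{for all }\lambda\in\mathcal L
\end{equation}
is large. Given the types, $u$ and $v$ are independent and uniform on subspaces $U_1$ and $U_2$, where $U_s$ is spanned by those $e_{i,t}$ for which $i$ has type $(s,t)$. When either of $u,v$ is fixed, \eqref{eq:disjoint} is a homogeneous linear system in the other. Its probability therefore does not decrease if we replace first $U_1$ by $U_1\cap\struc{p_1,\ldots,p_M}$ and then $U_2$ by $U_2\cap\struc{q_1,\ldots,q_M}$.

Make these replacements and average over the types. Now $u=\sum_k\varepsilon_kp_k$ and $v=\sum_k\varepsilon'_kq_k$, where the $2M$ coefficients are independent and equal $1$ with probability $\sigma=\kappa/2$. Put $\bar u=(\lambda_j(u))_{j\in[M]}$ and $\bar v=(\lambda_j(v))_{j\in[M]}$. Both matrices are invertible, so Lemma~\ref{lem:odl} bounds each of $\Pr[\bar u_I=0]$ and $\Pr[\bar v_I=0]$ by $(1-\sigma)^{|I|}$ for every $I\subseteq[M]$. Let $|\bar v|$ be the number of nonzero entries of $\bar v$, and let $I$ be an independent random set containing each $j$ independently with probability $\sigma$. Then \eqref{eq:disjoint} has probability at most
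\[
\E(1-\sigma)^{|\bar v|}=\Pr[\bar v_I=0]\leq\E(1-\sigma)^{|I|}=(1-\sigma^2)^M.
\]
Hence $M=O(K)$.
\end{proof}

Let $J$ be the set of the $2M$ indices, and let $\lambda\in\mathcal L$. The coset $\lambda+\struc{\lambda_1,\ldots,\lambda_M}$ contains a form $\lambda'$ that vanishes at all $p_k$ and a form $\lambda''$ that vanishes at all $q_k$. Suppose that $\lambda'(p)=\lambda''(q)=1$ for basis vectors $p,q$ belonging to distinct indices outside $J$. Then adjoining $\lambda,p,q$ keeps both matrices invertible, contrary to the choice of $M$. So one of $\lambda',\lambda''$ involves at most one index outside $J$.

Partition $W$ according to $a_J$ and the values $\lambda_1(a),\ldots,\lambda_M(a)$. On each class, every $\lambda\in\mathcal L$ is a function of a single argument. There are at most $2^{O(K)}$ classes by Claim~\ref{claim:M}, and $\nu(W)\geq\delta_W$, so one class is large.
\end{proof}

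\begin{lemma}\label{lem:half}
Suppose that $\delta_W\geq2^{-K}$ and that \eqref{eq:unary} holds for all $a\in W$. Then $f$ agrees with a median-homomorphism $\alg A\to\alg 2^N$ on a large subset of $W$.
\end{lemma}

\begin{proof}
Let $J$ be the set of those $i(h)$ for which $\phi_h$ is not a median-homomorphism. It suffices to show that $|J|=O(K)$. Indeed, $a_J$ is then constant on a large subset of $W$, on which the $\phi_h$ with $i(h)\in J$ can be replaced by constants.

Sample $(x,y,z)$ as follows. With probability $\gamma$ the index $i$ is \emph{free}, and $(x_i,y_i,z_i)$ is uniform in $A_i^3$. Otherwise the triple is drawn from what remains of its law. Given the free indices and the other triples, $x,y,z$ are independent. Take four independent samples of each. By Lemma~\ref{lem:avg}$(iii)$ and Jensen's inequality, with probability at least $\delta_W^{64}$ we have
\begin{equation}\label{eq:64}
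(x^j,y^k,z^l)\in G(W)\quad\text{for all }j,k,l\in[4].
\end{equation}

For $i\in J$, choose $h$ with $i(h)=i$ and elements $s_1,s_2,s_3$ and $s_4=\me(s_1,s_2,s_3)$ of $A_i$ such that $\phi=\phi_h$ satisfies $\phi(s_4)\neq\me(\phi(s_1),\phi(s_2),\phi(s_3))$. Let $\mathcal E_i$ be the event that $x^j_i=y^j_i=z^j_i=s_j$ for all $j\in[4]$. These events are independent. Each has probability at least $\gamma|A_i|^{-12}\geq\gamma^5$, since $|A_i|^3\leq1/\gamma$.

We claim that $\mathcal E_i$ is incompatible with \eqref{eq:64}. If both hold, then the bits $X_j=f_1(x^j)_h$, $Y_k=f_2(y^k)_h$ and $Z_l=f_3(z^l)_h$ satisfy
\[
\phi(\me(s_j,s_k,s_l))=\me(X_j,Y_k,Z_l)\quad\text{for all }j,k,l\in[4].
\]
There are $j,k$ with $\phi(s_j)\neq\phi(s_k)$. Then $\me(X_j,Y_j,Z_k)\neq\me(X_k,Y_j,Z_k)$, so $X_j\neq X_k$. For every $l$ we have $\me(X_j,Y_l,Z_l)=\phi(s_l)=\me(X_k,Y_l,Z_l)$, whence $Y_l=Z_l=\phi(s_l)$. By symmetry also $X_l=\phi(s_l)$. Therefore $\phi(s_4)=\me(X_1,Y_2,Z_3)=\me(\phi(s_1),\phi(s_2),\phi(s_3))$, a contradiction.

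It follows that $\delta_W^{64}\leq(1-\gamma^5)^{|J|}$, and so $|J|=O(K)$.
\end{proof}

\begin{lemma}\label{lem:range}
Suppose that $\nu(W)\geq2^{-K}$ and that $f$ agrees on $W$ with a median-homomorphism $g_0\colon\alg A\to\alg 2^N$. Then $f$ agrees with a median-homomorphism $\alg A\to\alg B$ on a large subset of $W$.
\end{lemma}

\begin{proof}
The set $D=g_0^{-1}(B)$ is a subalgebra of $\alg A$ containing $W$. Call $I\subseteq[n]$ \emph{constrained} if $1\leq|I|\leq2$ and $D$ does not project onto $\prod_{i\in I}A_i$. If there are $k$ disjoint constrained sets, then $\nu(D)\leq(1-\gamma^2)^k$. So the union $J$ of a maximal disjoint family of constrained sets has size $O(K)$, and it meets every constrained set.

Choose a large $W'\subseteq W$ on which $a_J$ is constant, and let $D'$ consist of the elements of $D$ with this restriction to $J$. By Proposition~\ref{prop:classical}$(ii)$, $D'$ is defined by fixing $a_J$ and imposing conditions that involve at most one further index each. Thus $D'=D'_1\times\cdots\times D'_n$. The set $J'=\{i\colon D'_i\neq A_i\}$ satisfies $\nu(W')\leq\nu(D')\leq(1-\gamma)^{|J'|}$, so $|J'|=O(K)$.

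Choose a large $W''\subseteq W'$ on which $a_{J'}$ is constant. Let $\rho\colon A\to A$ overwrite the components in $J'$ by these constant values. Then $\rho$ is a median-homomorphism, $\rho(A)\subseteq D'$, and $\rho$ fixes $W''$ pointwise. Hence $g_0\circ\rho$ is as required.
\end{proof}

\begin{prop}\label{prop:weak}
If $\delta_W\geq2^{-K}$, then $f$ agrees with a median-homomorphism $\alg A\to\alg B$ on a large subset of $W$.
\end{prop}

\begin{proof}
Let $W_0$ be the set of $a\in W$ such that, given $w=a$, the triple $(x,y,z)$ is consistent with probability at least $2^{-K-1}$. Then $\delta_{W_0}\geq2^{-K-1}$ by Lemma~\ref{lem:avg}$(i)$. Moreover, every $W'\subseteq W_0$ satisfies $\delta_{W'}\geq2^{-K-1}\nu(W')$, so $\delta_{W'}\geq2^{-O(K)}$ whenever $W'$ is large. Starting from $W_0$, we can therefore apply Proposition~\ref{prop:sum} and Lemmas~\ref{lem:unary}, \ref{lem:half} and~\ref{lem:range} in turn, each to the set given by the previous step.
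\end{proof}

Since $K\geq1$, Proposition~\ref{prop:weak} loses a constant factor when $\delta_W$ is close to $1$. We remove this loss by the tensor power trick, with the help of Theorem~\ref{thm:CFM}.

\begin{thm}\label{thm:relative}
There is an absolute constant $c\geq1$ such that, with $C=\gamma^{-c}$, for every $W\subseteq A$ some median-homomorphism $g\colon\alg A\to\alg B$ satisfies
\[
\nu\{a\in W\colon f(a)=g(a)\}\geq\delta_W^{\,C}.
\]
\end{thm}

\begin{proof}
Let $\alpha$ be the maximum of the left side over all $g$, and assume that $\delta_W>0$. Take $k$ independent samples of $(x,y,z)$. They form a $\gamma$-admissible triple in $\alg A^k$, viewed as a product of $kn$ factors arranged in $k$ blocks. Let $f,f_1,f_2,f_3$ act on each block, and apply Proposition~\ref{prop:weak} to $W^k$ with $K=1+k\log_2(1/\delta_W)$. We obtain a median-homomorphism $(g_1,\ldots,g_k)\colon\alg A^k\to\alg B^k$ such that
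\[
S=\{a=(a^1,\ldots,a^k)\in W^k\colon g_j(a)=f(a^j)\text{ for all }j\in[k]\}
\]
has measure $p\geq(\delta_W^k/2)^{C_1}$, where $C_1$ is an absolute power of $1/\gamma$.

By Theorem~\ref{thm:CFM}, each bit $g_j(a)_h$ depends on at most one of the $kn$ arguments. Let $T$ be the set of pairs $(j',i)$ such that some bit $g_j(a)_h$ with $j\neq j'$ is a nonconstant function of $a^{j'}_i$. Choose one such $(j,h)$ for each element of $T$. A random choice shows that there is $I\subseteq[k]$ for which at least $|T|/4$ elements of $T$ have $j\in I$ and $j'\notin I$. Once the blocks in $I$ are given, membership in $S$ prescribes the value of a nonconstant function of each of these arguments $a^{j'}_i$. Hence $p\leq(1-\gamma)^{|T|/4}$, and so
\[
\gamma^{|T|}\geq e^{-|T|/\gamma}\geq p^{4/\gamma^2}.
\]

There is thus a subset $S'\subseteq S$ of measure at least $p^{1+4/\gamma^2}$ on which all arguments in $T$ are constant. Fix $b\in S'$, and let $g'_j\colon\alg A\to\alg B$ be the median-homomorphism obtained from $g_j$ by setting every block other than the $j$-th equal to that of $b$. For $a\in S'$ we have $g'_j(a^j)=g_j(a)=f(a^j)$ for all $j$. Therefore
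\[
\alpha^k\geq p^{1+4/\gamma^2}\geq(\delta_W^k/2)^{C_1(1+4/\gamma^2)}.
\]
Taking $k$-th roots and letting $k\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take $W=A$ in Theorem~\ref{thm:relative} and choose $f_1,f_2,f_3$ attaining $\delta(f)$. For the upper bound, take $f_1=f_2=f_3=g$, where $g$ attains $\alpha(f)$.
\end{proof}

\begin{rem}\label{rem:chain}
The exponent must grow polynomially with $1/\gamma$. Let $n=1$, let $\alg A=\alg B$ be the chain $[q]$ with $q\geq8$ even, and use uniform triples, so that $\gamma=q^{-3}$. Let $f$ exchange $2j-1$ and $2j$ for every $j$. Then \eqref{eq:hom} holds when $x,y,z$ lie in three different pairs, so $\delta(f)\geq1-6/q$. Median-homomorphisms between chains are monotone, and a monotone mapping agrees with $f$ either on at most one point of each pair or only within one pair. Now $q^3\nu(s)=6(s-1)(q-s)+3q-2$. Thus the two points of a pair have measures within a factor $3$ of each other, and each pair has measure at most $6/q$. Hence $\alpha(f)\leq3/4$, which forces $C\geq q/24=\gamma^{-1/3}/24$.
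\end{rem}

\begin{rem}
Agreement at $w$ cannot be replaced by agreement at $x$, even for uniform triples and a tree $\alg B$. Let every $\alg A_i$ be the $3$-element chain. Its middle element has probability $1/3$ for $x_i$ and $13/27$ for $w_i$. Let $X\subseteq A$ consist of the tuples with fewer than $2n/5$ middle entries, and let $\alg B$ be the star whose set of leaves is $X$. Let $f$ fix the elements of $X$ and send all other tuples to the centre. As $n\to\infty$, with probability tending to $1$ the points $x,y,z$ are distinct elements of $X$ and $w\notin X$, so \eqref{eq:hom} holds. But by Theorem~\ref{thm:CFM} a median-homomorphism takes at most three values, so it agrees with $f$ on a vanishing proportion of $A$.
\end{rem}

\section{Concluding remarks}\label{sec:final}

We have shown that, for admissible triples, the probability with which a rule can respect medians is polynomially related to its best agreement with a median-homomorphism. We close with three consequences for aggregation. In each of them the triple $(x,y,z)$ is $\gamma$-admissible, $f\colon A\to B$ is a mapping, and $C=\gamma^{-c}$ is as above.

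The first follows at once from Theorems~\ref{thm:CFM} and~\ref{thm:main}. It extends the impossibility theorem of \cite{CFM} to every level of consistency.

\begin{cor}
If $\alg B$ is a tree, then there are $i\in[n]$ and a median-homomorphism $g\colon\alg A_i\to\alg B$ such that $\Pr[f(w)=g(w_i)]\geq\delta(f)^C$.
\end{cor}

For a general $\alg B$, a short list of median-homomorphisms accounts for all but a small probability of consistent triples.

\begin{cor}
For $0<\varepsilon<1$ there is a list of at most $\varepsilon^{-C}$ median-homomorphisms $\alg A\to\alg B$ with the following property. For all $f_1,f_2,f_3$, the probability that $(x,y,z)$ is consistent while $f(w)\neq g(w)$ for every $g$ in the list is less than $\varepsilon$.
\end{cor}

\begin{proof}
Start with the empty list, and let $W$ be the set on which $f$ differs from all members of the list. As long as $\delta_W\geq\varepsilon$ for some $f_1,f_2,f_3$, Theorem~\ref{thm:relative} gives a new member that lowers $\nu(W)$ by at least $\varepsilon^C$.
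\end{proof}

When $\alg B$ is not a tree, dictatorship can be avoided by leaving different issues to different individuals. A rule that treats all individuals alike cannot do this, and we obtain an impossibility theorem with no assumption on $\alg B$.

\begin{cor}
Suppose that $n\geq2$, that $\alg A_1=\cdots=\alg A_n$, and that the triples $(x_i,y_i,z_i)$ have the same law. If $f$ is invariant under all permutations of its arguments, then there is $b\in B$ such that
\[
\Pr[f(w)=b]\geq\delta(f)^{25C/\gamma^2}.
\]
\end{cor}

\begin{proof}
Let $g$ attain $\alpha=\alpha(f)$, and let $T$ be the set of indices on which $g$ depends. Embed the image of $g$ in a power of $\alg 2$. By Theorem~\ref{thm:CFM}, for each $i\in T$ some coordinate of $g(a)$ is a nonconstant function $\phi_i(a_i)$. Let $\sigma$ be a uniformly random permutation of $[n]$, and put $w^\sigma=(w_{\sigma(1)},\ldots,w_{\sigma(n)})$. This is a copy of $w$ over the orbit of $w$, and $f(w^\sigma)=f(w)$. By Lemma~\ref{lem:avg}$(ii)$, $g(w)=g(w^\sigma)$ with probability at least $\alpha^2$.

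If $\sigma$ moves $s$ elements $i$ of $T$, then at least $s/3$ of the corresponding pairs $\{i,\sigma(i)\}$ can be chosen disjoint. Each of them imposes the condition $\phi_i(w_i)=\phi_i(w_{\sigma(i)})$, which has probability at most $1-\gamma\leq\theta^3$, where $\theta=1-\gamma/3$. Since $n\geq2$, the permutation $\sigma$ fixes a given set $I$ pointwise with probability $(n-|I|)!/n!\leq2^{-|I|/2}$. Expanding the product below, we get
\[
\alpha^2\leq\E\prod_{i\in T}\big(\theta+(1-\theta)1_{\sigma(i)=i}\big)\leq\big(\theta+(1-\theta)2^{-1/2}\big)^{|T|}\leq(1-\gamma/12)^{|T|}.
\]
So $g$ takes at most $\gamma^{-|T|}\leq\alpha^{-24/\gamma^2}$ values. Hence $f(w)$ takes one of them with probability at least $\alpha^{25/\gamma^2}$, and Theorem~\ref{thm:main} applies.
\end{proof}

We made no attempt to optimize the exponent, and Remark~\ref{rem:chain} leaves a gap.

\begin{problem}
For uniform triples and factors with at most $q$ elements, does Theorem~\ref{thm:main} hold with $C$ linear in $q$?
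\end{problem}

Lemma~\ref{lem:cube} uses the fact that the majority of three bits is insensitive to one of them only when the other two are equal. Our argument does not apply to the meet, whose homomorphisms need not be direct sums.

\begin{problem}
Does the analogue of Theorem~\ref{thm:main} hold for the identity $f(x\wedge y)=f_1(x)\wedge f_2(y)$ and semilattice-homomorphisms between median semilattices?
\end{problem}

\end{document}
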